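\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\crk}{\operatorname{cr}}
\newenvironment{Proof}{\par\textbf{Proof}. }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\begin{frontmatter}
\title{Lower and upper bounds for repeated flexible preconditioning of multilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khosravi Dehdezi and Karimi precondition the system $\A\x^{m-1}=\mathbf b$, where $\A$ is an $n$-dimensional strong $\M$-tensor, with one freely chosen superdiagonal and one freely chosen subdiagonal. This paper studies how far the resulting Jacobi, Gauss--Seidel and SOR ($0<\omega\le1$) methods can be improved by repeating the preconditioner with row-dependent parameters in $[0,1]$. The spectral radius cannot fall below the value $\rho_*$ obtained by inverting the majorization matrix. We show that $3n-3$ stages, with offsets and parameters depending only on $n$, always attain $\rho_*$. Conversely, if the majorization matrix is irreducible, the number of stages needed is at least the cycle rank of its digraph, even when every stage may use all diagonals. The least number of two-diagonal stages is shown to be $\Theta(n)$ for a full majorization matrix, $\Theta(w\log(2n/w))$ for a full band of half-width $w$, and, after renumbering, $\Theta(n^{1-1/g})$ for a cubic grid of fixed dimension $g\ge2$. For every connected symmetric pattern of bounded degree, the lower bound is attained within a factor $O(\log n)$ after renumbering.
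\end{abstract}
\end{frontmatter}

\section{Introduction}
Equations with tensor coefficients arise in the discretization of nonlinear differential equations, in higher-order Markov chains and in data analysis \cite{DW,LLV}. A basic problem is the multilinear system
\begin{equation}\label{eq:sys}
\A\x^{m-1}=\mathbf b,
\end{equation}
where $\A=(a_{i_1\dots i_m})$ is a real tensor of order $m\ge2$ and dimension $n\ge2$, and
\[
(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad i=1,\dots,n.
\]

Ding and Wei in \cite{DW} showed that \eqref{eq:sys} has exactly one positive solution when $\A$ is a strong $\M$-tensor and $\mathbf b>\zero$. Liu et al.\ in \cite{LLV} computed it by splittings of Jacobi, Gauss--Seidel and SOR type, and by the FULLM splitting, which inverts the whole majorization matrix $M(\A)$. Guo in \cite{Guo} compared such splittings iterate by iterate. Li et al.\ in \cite{LiLV} accelerated them with a preconditioner on the first superdiagonal, which goes back to Gunawardena et al.\ \cite{GJS} for matrices. Beik et al.\ in \cite{BNJ} analysed a general class of preconditioners extracted from $M(\A)$. Khosravi Dehdezi and Karimi in \cite{KK} introduced the flexible preconditioner $P_{\boldsymbol{\alpha\beta}}(s,k)$, which uses the $s$th superdiagonal and the $k$th subdiagonal for arbitrary offsets $s$ and $k$. Their results concern a single application of it.

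Repeated preconditioning has been studied for matrices. Kohno et al.\ in \cite{KNU} considered multistage preconditioners. Arenas et al.\ in \cite{ACY} proved that finitely many applications of $I+S_{\max}$ annihilate the Gauss--Seidel iteration matrix of a diagonally dominant $Z$-matrix, and Cajigas et al.\ in \cite{CAC} gave a symmetric counterpart. We are not aware of earlier work that determines how many stages the best sequence of such preconditioners needs.

The free offsets of \cite{KK} make this question natural, since they can change from one stage to the next. We take row-dependent parameters in $[0,1]$, build each stage from the current tensor, and take $0<\omega\le1$ in the SOR method. The spectral radius $\rho_*$ of the FULLM splitting is then the best that can be reached. Let $\tau(\A)$ be the least number of stages that reaches it. Our first main result is that, when $M(\A)$ is irreducible,
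\[
\tau(\A)\ge\crk(G),
\]
where $\crk(G)$ is the cycle rank of the digraph $G$ of $M(\A)$. The bound holds even for stages that use all diagonals at once. Our second main result is that two diagonals per stage come close to this bound in the following cases, whatever the values of the nonzero entries.
\begin{center}\small
\begin{tabular}{|l|c|c|}
\hline
Nonzero pattern of $M(\A)$ & Lower bound & Upper bound\\
\hline
full & $n-1$ & $3n-3$\\
full band of half-width $w$ & $wp-1$ & $10wp$\\
cubic grid of fixed dimension $g\ge2$ & $n^{1-1/g}/(2g)$ & $O(n^{1-1/g})$\\
connected, symmetric, bounded degree & $\crk(G)$ & $O(\crk(G)\log n)$\\
\hline
\end{tabular}
\end{center}
Here $p=\lfloor\log_2(1+n/w)\rfloor$, and the last two upper bounds require a renumbering of the unknowns. The obstruction is also quantitative. For every irreducible pattern there are nearly singular examples in which $\rho_*$ is close to $0$, while fewer than $\crk(G)$ stages leave the spectral radius close to $1$.

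Several ideas come from other areas. Cycle rank is due to Eggan \cite{Egg}, and McNaughton \cite{McN} used it to bound the star height of regular languages from below, which suggested our lower bound. For undirected graphs it is the least height of an elimination tree \cite{Gru}, the usual measure of the depth of parallel Gaussian elimination \cite{Liu}. Our stages need not follow any elimination order, so a separate argument is required. The exchange of two rows along a diagonal is taken from the algorithm of Bareiss \cite{Bar} and its extension by Delosme and Ipsen \cite{DI}. Those algorithms update two copies of the matrix, whereas a preconditioned system has only one, and our recursion removes the second copy. The sparse constructions combine this recursion with cyclic reduction \cite{Hel}, nested dissection \cite{Geo} and balanced decompositions of the kind used by Bhatt et al.\ \cite{BCLR}.

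Section 2 collects definitions and lemmas and describes the multistage preconditioner. Section 3 proves the lower bounds and gives the constructions. Section 4 contains examples, and Section 5 contains concluding remarks.

\section{Preliminaries}
We write $\zero$, $O$ and $\mathcal O$ for the zero vector, matrix and tensor, $\one$ for the vector of ones, and $I$ and $\I$ for the identity matrix and tensor. Inequalities are entrywise, and $\x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})^{\mathsf T}$. A complex number $\lambda$ is an eigenvalue of $\A$ if $\A\x^{m-1}=\lambda\x^{[m-1]}$ for some complex $\x\ne\zero$. The spectral radius $\rho(\A)$ is the largest modulus of an eigenvalue.

\begin{Definition}\cite{DQW}
A $\mathcal Z$-tensor is a real tensor with nonpositive off-diagonal entries. It is a strong $\M$-tensor if it equals $c\I-\mathcal B$ with $\mathcal B\ge\mathcal O$ and $c>\rho(\mathcal B)$.
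\end{Definition}

\begin{Definition}\cite{LLV}
The majorization matrix of $\A$ has entries $M(\A)_{ij}=a_{ij\dots j}$. For a matrix $P$, the tensor $P\A$ has entries $\sum_jp_{ij}a_{ji_2\dots i_m}$. In particular, $M(P\A)=PM(\A)$.
\end{Definition}

\begin{lem}\label{l:M}\cite{DQW,LLV}
A $\mathcal Z$-tensor $\A$ is a strong $\M$-tensor if and only if $\A\x^{m-1}>\zero$ for some $\x>\zero$. In that case $M(\A)$ is a nonsingular $M$-matrix.
\end{lem}

\begin{lem}\label{l:PF}\cite{YY}
Let $\HH\ge\mathcal O$. Then $\rho(\HH)$ is an eigenvalue with a nonnegative eigenvector. If $\HH\x^{m-1}\ge\lambda\x^{[m-1]}$ for a nonzero $\x\ge\zero$, then $\rho(\HH)\ge\lambda$. If $\HH\x^{m-1}\le\lambda\x^{[m-1]}$ for some $\x>\zero$, then $\rho(\HH)\le\lambda$.
\end{lem}

Digraphs have no loops, and $G[Y]$ is the subgraph induced by the vertex set $Y$. An undirected edge is regarded as two opposite arcs.

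\begin{Definition}\label{d:cr}\cite{Egg}
The cycle rank $\crk(G)$ is $0$ if $G$ is acyclic. It is $1+\min_v\crk(G-v)$ if $G$ is strongly connected and has at least two vertices, and a vertex attaining this minimum is called optimal. Otherwise it is the largest cycle rank of a strong component of $G$.
\end{Definition}
The complete graph on $n$ vertices has cycle rank $n-1$. For an undirected graph, $\crk(G)+1$ is also known as the tree-depth. The next lemma is standard.

\begin{lem}\label{l:cr}
If $G'$ is a subgraph of $G$, then $\crk(G')\le\crk(G)$. Moreover, $\crk(G-v)\ge\crk(G)-1$ for every vertex $v$.
\end{lem}
\begin{Proof}
For the first claim, use induction on the order of $G$. We may assume that both digraphs are strongly connected with at least two vertices. If $v$ is optimal in $G$, then $\crk(G')\le1+\crk(G'-v)\le1+\crk(G-v)=\crk(G)$, where $G'-v=G'$ if $v$ is not in $G'$. For the second claim, take a strong component $C$ of largest cycle rank. Then $\crk(G)=\crk(C)\le1+\crk(C-v)\le1+\crk(G-v)$.
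\end{Proof}

From now on, $\A$ is a strong $\M$-tensor whose rows are scaled so that $a_{i\dots i}=1$. Thus
\[
\A=(I-B)\I-\N,\qquad M(\A)=I-B,
\]
where $B=(b_{ij})\ge O$ has zero diagonal, $\N\ge\mathcal O$ and $M(\N)=O$. The digraph of $M(\A)$ has an arc $(i,j)$ when $b_{ij}>0$. It is strongly connected exactly when $M(\A)$ is irreducible. We put
\[
\rho_*=\rho(M(\A)^{-1}\N).
\]

\begin{Definition}\label{d:stage}
A stage chooses a matrix $Q$ with $O\le Q\le B$ and multiplies both sides of the system by $D^{-1}(I+Q)$, where $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$ is the diagonal part of $(I+Q)(I-B)$. It is a two-diagonal stage if, for some $1\le s,k\le n-1$, the only entries of $Q$ that may be nonzero are
\[
q_{i,i+s}=\alpha_ib_{i,i+s},\qquad q_{i,i-k}=\beta_ib_{i,i-k},\qquad \alpha_i,\beta_i\in[0,1].
\]
\end{Definition}
In a two-diagonal stage, $I+Q$ is the preconditioner $P_{\boldsymbol{\alpha\beta}}(s,k)$ of \cite{KK}, and $D^{-1}$ restores the unit diagonal. The following familiar fact allows stages to be repeated.

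\begin{prop}\label{p:stage}
In every stage, $0<\delta_i\le1$. The new tensor $\A'=(I-B')\I-\N'$ is a strong $\M$-tensor with unit diagonal, $M(\A')^{-1}\N'=M(\A)^{-1}\N$, and
\begin{equation}\label{eq:update}
\delta_ib'_{il}=b_{il}-q_{il}+\sum_jq_{ij}b_{jl},\qquad l\ne i.
\end{equation}
The solutions of \eqref{eq:sys} are unchanged.
\end{prop}
\begin{Proof}
The tensor $(I+Q)\A=(I-(B-Q+QB))\I-(I+Q)\N$ is a $\mathcal Z$-tensor. If $\x>\zero$ and $\A\x^{m-1}>\zero$, then $(I+Q)\A\x^{m-1}>\zero$. Hence its diagonal entries $\delta_i=1-(QB)_{ii}$ lie in $(0,1]$, \eqref{eq:update} holds, and $\A'$ is a strong $\M$-tensor by Lemma \ref{l:M}. With $P=D^{-1}(I+Q)$ we have $M(\A')=PM(\A)$ and $\N'=P\N$. So $P$ is nonsingular, and the other claims follow.
\end{Proof}

Let $\A_T=(I-B_T)\I-\N_T$ and $\mathbf b_T$ be the result of $T$ stages, each built from the tensor left by the previous one. Let $L$ and $U$ be the strictly lower and upper triangular parts of $B_T$. The \emph{admissible splittings} are given by $E=I$ (Jacobi) and by $E=\omega^{-1}I-L$ with $0<\omega\le1$ (SOR, or Gauss--Seidel when $\omega=1$). With $F=E-(I-B_T)\ge U$, the iteration is
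\[
\x_{j+1}=\big(\HH_T\x_j^{m-1}+E^{-1}\mathbf b_T\big)^{[\frac1{m-1}]},\qquad
\HH_T=E^{-1}(F\I+\N_T)=\I-E^{-1}\A_T.
\]
In all cases $O\le E^{-1}\le(I-L)^{-1}$ and $\HH_T\ge\mathcal O$. For one two-diagonal stage, these are the Gauss--Seidel splitting $\M_2-\N_2$ and the SOR splitting of \cite{KK} and, when $s=k=1$, its Jacobi splitting $\mathcal E_5-\mathcal F_5$.

The first assertion below is a comparison of the usual kind; see \cite{LiLV,Guo}. We also need its strict form.

\begin{prop}\label{p:floor}
For all stages and admissible splittings, $\rho(\HH_T)\ge\rho_*$. Equality holds for Jacobi and Gauss--Seidel if $B_T=O$. The inequality is strict if $M(\A)$ is irreducible and $B_T$ has no zero row.
\end{prop}
\begin{Proof}
Multiplying $\A\x^{m-1}>\zero$, with $\x>\zero$, by $M(\A)^{-1}\ge O$ gives $\rho_*<1$ by Lemma \ref{l:PF}. Now let $\x\ge\zero$ be an eigenvector of $M(\A)^{-1}\N$ for $\rho_*$, and put $\y=\x^{[m-1]}$. Proposition \ref{p:stage} gives $\N_T\x^{m-1}=\rho_*(E-F)\y$. Therefore
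\begin{equation}\label{eq:floor}
\HH_T\x^{m-1}=\rho_*\y+(1-\rho_*)E^{-1}F\y\ge\rho_*\y,
\end{equation}
and $\rho(\HH_T)\ge\rho_*$. If $B_T=O$ and $E=I$, then $\HH_T=\N_T=M(\A)^{-1}\N$.

Suppose that $B_T$ has no zero row. Then $\mathbf z=E^{-1}F\mathbf v$ is positive for every $\mathbf v>\zero$. For Jacobi this holds because $\mathbf z=B_T\mathbf v$. For SOR we have $\mathbf z\ge\omega(L\mathbf z+U\mathbf v)$, and $z_i>0$ follows by induction on $i$. If $\rho_*=0$, then $\HH_T\one^{m-1}\ge E^{-1}F\one>\zero$ gives $\rho(\HH_T)>0$. If $\rho_*>0$ and $M(\A)$ is irreducible, then $M(\A)^{-1}>O$, so $\y=\rho_*^{-1}M(\A)^{-1}\N\x^{m-1}>\zero$. Then \eqref{eq:floor} is strict in every component, and $\rho(\HH_T)>\rho_*$.
\end{Proof}

\begin{Definition}
The stage number $\tau(\A)$ is the least $T$ for which some $T$ two-diagonal stages and some admissible splitting give $\rho(\HH_T)=\rho_*$.
\end{Definition}

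\section{The multistage preconditioned Jacobi, Gauss--Seidel and SOR type schemes}
\subsection{\textbf{Lower bounds on the number of stages}}
Let $\Gamma$ be a set of arcs of a digraph $G$. Define a digraph $G^\Gamma$ on the same vertices. Its arcs are the arcs of $G$ outside $\Gamma$, together with all $(i,l)$, $i\ne l$, such that $(i,j)\in\Gamma$ and $(j,l)$ is an arc of $G$ for some $j$. By \eqref{eq:update}, this is the effect of eliminating the entries in $\Gamma$ simultaneously.

A vertex set is \emph{closed} if it is nonempty and no arc leaves it. We call $G$ \emph{$r$-deep} if $\crk(G[Y])\ge r$ for every closed set $Y$. A strongly connected digraph $G$ is $\crk(G)$-deep. In a $1$-deep digraph, every vertex has an outgoing arc.

\begin{lem}\label{l:deep}
Let $r\ge0$. If $G$ is $(r+1)$-deep, then $G^\Gamma$ is $r$-deep for every $\Gamma$.
\end{lem}
\begin{Proof}
We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$. By Lemma \ref{l:cr}, it suffices to consider a minimal closed set $Y$ of $G^\Gamma$. Then $G^\Gamma[Y]$ is strongly connected.

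Let $Y^*$ consist of $Y$ and its out-neighbours in $G$. Suppose that $(i,j)$ is an arc of $G$ with $i\in Y$ and $j\notin Y$. Since $Y$ is closed in $G^\Gamma$, this arc belongs to $\Gamma$, and every out-neighbour of $j$ in $G$ lies in $Y$. It follows that $Y^*$ is closed in $G$ and that every arc of $G[Y^*]$ has an end in $Y$. In particular, $\crk(G[Y^*])\ge r+1$.

Fix any $v\in Y$. By Lemma \ref{l:cr}, $G[Y^*]-v$ has a strong component, with vertex set $C$, of cycle rank at least $r$. Thus $G[C]$ is $r$-deep. It contains an arc because $r\ge1$, so $C\cap Y\ne\emptyset$. Since $v\notin C$, this also shows that $|Y|\ge2$.

Let $\Gamma_C$ be the set of arcs of $\Gamma$ with both ends in $C$. The digraph $G[C]^{\Gamma_C}$ is a subgraph of $G^\Gamma$, so $C\cap Y$ is closed in it. It is $(r-1)$-deep by the induction hypothesis. Hence
\[
\crk(G^\Gamma[Y]-v)\ge\crk\big(G[C]^{\Gamma_C}[C\cap Y]\big)\ge r-1.
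\]
As $v$ was arbitrary, Definition \ref{d:cr} gives $\crk(G^\Gamma[Y])\ge r$.
\end{Proof}

\begin{prop}\label{p:lower}
Let $M(\A)$ be irreducible, with digraph $G$. Apply any $T<\crk(G)$ stages, not necessarily two-diagonal, and any admissible splitting.
\begin{enumerate}
\item We have $\rho(\HH_T)>\rho_*$. In particular, $\tau(\A)\ge\crk(G)$.
\item If $\zero<M(\A)\one\le\varepsilon\one$ and all positive entries of $B$ are at least $\eta\in(0,1]$, then
\[
\rho(\HH_T)\ge1-n\varepsilon\,(2/\eta)^{2^{T+1}}.
\]
\end{enumerate}
\end{prop}
\begin{Proof}
1. Let $\eta\in(0,1]$ be a lower bound for the positive entries of $B$. Put $\eta_t=2(\eta/2)^{2^t}$, so that $\eta_0=\eta$ and $\eta_{t+1}=\eta_t^2/2\le\eta_t/2$. Define $G_0=G$ and $G_{t+1}=G_t^{\Gamma_t}$, where $\Gamma_t$ consists of the arcs $(i,j)$ of $G_t$ for which stage $t+1$ has $q_{ij}>(B_t)_{ij}/2$.

We claim that $(B_t)_{ij}\ge\eta_t$ on every arc of $G_t$. Assume this for $t$, and let $(i,l)$ be an arc of $G_{t+1}$. If it is an arc of $G_t$ outside $\Gamma_t$, the first two terms on the right of \eqref{eq:update} contribute at least $\eta_t/2$. Otherwise, one term of the sum contributes at least $\eta_t^2/2$. In both cases,
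\begin{equation}\label{eq:heavy}
\delta_i(B_{t+1})_{il}\ge\eta_{t+1},
\end{equation}
and the claim follows from $\delta_i\le1$.

By Lemma \ref{l:deep}, $G_t$ is $(\crk(G)-t)$-deep. So every vertex of $G_t$ has an outgoing arc when $t\le T$. Thus $B_T$ has no zero row, and Proposition \ref{p:floor} applies.

2. The vectors $\mathbf e_t=(I-B_t)\one$ satisfy $\mathbf e_{t+1}=D^{-1}(I+Q)\mathbf e_t$, so they are positive. Hence all row sums of every $B_t$ are less than $1$, and $\|I+Q\|_\infty\le2$. For $t<T$, each $i$ has an outgoing arc in $G_{t+1}$, so \eqref{eq:heavy} gives $\delta_i\ge\eta_{t+1}$. Consequently,
\[
\|\mathbf e_T\|_\infty\le\varepsilon\prod_{t=1}^T\frac2{\eta_t}\le\varepsilon\,(2/\eta)^{2^{T+1}}.
\]
Also $\|E^{-1}\|_\infty\le\sum_{j=0}^{n-1}\|L\|_\infty^j\le n$. Since $\HH_T\one^{m-1}\ge E^{-1}F\one=\one-E^{-1}\mathbf e_T$, Lemma \ref{l:PF} completes the proof.
\end{Proof}

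\begin{rem}\label{r:exact}
For unrestricted stages, the threshold $\crk(G)$ is exact when $G$ is connected and undirected and $\N=\mathcal O$. Indeed, Definition \ref{d:cr} yields a rooted tree on the vertices, with depths $0,\dots,\crk(G)$, in which every edge of $G$ joins a vertex to one of its ancestors. For $h=\crk(G),\dots,1$, take $q_{ij}=b_{ij}$ when $j$ has depth $h$ and $i$ has smaller depth, and $q_{ij}=0$ otherwise. This is Gaussian elimination along the tree \cite{Liu}. Afterwards every arc leads to a proper ancestor, so $B_T$ is nilpotent and the Jacobi spectral radius is $0$.
\end{rem}

Part 2 of Proposition \ref{p:lower} is informative only for very small $\varepsilon$. For two-diagonal stages and small entries, the following bound also applies to well-conditioned problems.

\begin{prop}\label{p:flat}
Suppose that $\zero<\A\one^{m-1}\le\varepsilon\one$ and that $b_{ij}\le\mu$ for all $i,j$. Apply $T$ two-diagonal stages, where $\theta=1-2T\mu>0$. Then $\rho(\HH_T)\ge1-\varepsilon/\theta$ for Jacobi, and every admissible splitting satisfies
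\[
\rho(\HH_T)\ge1-\frac\varepsilon\theta\exp\frac{(n-1)\mu}\theta.
\]
\end{prop}
\begin{Proof}
Put $\theta_t=1-2t\mu$ and $\mu_t=\mu/\theta_t$. We show by induction that the entries of $B_t$ are at most $\mu_t$ and that $\zero<\A_t\one^{m-1}\le(\varepsilon/\theta_t)\one$. In stage $t+1\le T$, each row of $Q$ has at most two nonzero entries, so $\delta_i\ge1-2\mu_t^2\ge1-4\mu_t^2>0$. Both upper bounds therefore grow by a factor of at most
\[
\frac{1+2\mu_t}{1-4\mu_t^2}=\frac1{1-2\mu_t}=\frac{\theta_t}{\theta_{t+1}},
\]
which completes the induction. It follows that $\HH_T\one^{m-1}\ge\one-(\varepsilon/\theta)E^{-1}\one$. Forward substitution gives $((I-L)^{-1}\one)_i\le(1+\mu_T)^{i-1}$, and both assertions follow from Lemma \ref{l:PF}.
\end{Proof}

\subsection{\textbf{A linear number of two-diagonal stages for every strong $\M$-tensor}}
In the constructions, all parameters are $0$ or $1$. We say that row $i$ \emph{uses} row $j$ if $q_{ij}=b_{ij}$. Entries of $Q$ that are not mentioned are zero. Let $R_i=\{l:b_{il}>0\}$ be the current support of row $i$. If row $i$ uses the rows in a set $J$, then \eqref{eq:update} gives
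\begin{equation}\label{eq:support}
R_i'\subseteq\Big((R_i\setminus J)\cup\bigcup_{j\in J}R_j\Big)\setminus\{i\}.
\end{equation}
A row that uses no row is unchanged. An \emph{interval} is a set of consecutive indices. It is \emph{clear} if none of its rows has support meeting the interval itself.

\begin{lem}\label{l:clear}
Any family of disjoint intervals of length at most $h\le n$ can be cleared simultaneously by at most $3(h-1)$ two-diagonal stages with $s=k$. The offsets and parameters depend only on the intervals. A row in an interval uses only rows of that interval, and all other rows are unchanged.
\end{lem}
\begin{Proof}
We use induction on $h$. Intervals of length $1$ are already clear. Let $h\ge2$ and $h'=\lceil h/2\rceil$. Split each interval $X$ of length at least $2$ into nonempty halves
\[
X^-=\{i\in X:i\le c\},\qquad X^+=\{j\in X:j>c\}
\]
of length at most $h'$, where $c$ depends on $X$. Each of the following three steps is performed on all intervals at once.

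\emph{Step 1.} Clear all the halves, in at most $3(h'-1)$ stages.

\emph{Step 2.} For $d=1,\dots,h-1$, perform one stage with $s=k=d$. In it, rows $i\in X^-$ and $j\in X^+$ use each other whenever $j-i=d$. We claim that after the stage with offset $d$,
\begin{equation}\label{eq:inv}
\begin{aligned}
R_i\cap\{l\in X:i<l\le\max(c,i+d)\}&=\emptyset &&(i\in X^-),\\
R_j\cap\{l\in X:\min(c+1,j-d)\le l<j\}&=\emptyset &&(j\in X^+).
\end{aligned}
\end{equation}
For $d=0$ this follows from Step 1. Assume it for $d-1$. If a row has no partner at distance $d$, then neither the row nor its set in \eqref{eq:inv} changes. If $i$ and $j=i+d$ are partners, then neither $R_i$ nor $R_j$ contains an index strictly between $i$ and $j$. By \eqref{eq:support}, this remains true after the stage, and in addition $j\notin R_i'$ and $i\notin R_j'$. This proves \eqref{eq:inv}.

At the end of Step 2, $R_i\cap X$ contains only indices smaller than $i$ for $i\in X^-$. Likewise, $R_j\cap X$ contains only indices larger than $j$ for $j\in X^+$.

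\emph{Step 3.} For $d=1,\dots,h'-1$, perform one stage with $s=k=d$. In it, row $i\in X^-$ uses row $i-d$ and row $j\in X^+$ uses row $j+d$, provided these rows lie in $X$. By induction on $d$ and \eqref{eq:support}, after this stage $R_i\cap X$ contains only indices smaller than $i-d$, and $R_j\cap X$ contains only indices larger than $j+d$. The halves have length at most $h'$, so $X$ ends up clear.

The number of stages is at most $4(h'-1)+(h-1)\le3(h-1)$.
\end{Proof}
By \eqref{eq:support}, after $X$ is cleared in this way, its rows are supported in the union of their former supports with $X$ removed.

\begin{prop}\label{p:dense}
There is a sequence of $T\le3n-3$ two-diagonal stages, with $s=k$ and with offsets and parameters depending only on $n$, that gives $B_T=O$ for every $\A$. Hence $\tau(\A)\le3n-3$. If $M(\A)$ has no zero entry, then
\[
n-1\le\tau(\A)\le3n-3.
\]
\end{prop}
\begin{Proof}
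Apply Lemma \ref{l:clear} to $\{1,\dots,n\}$ and use Proposition \ref{p:floor}. The lower bound is Proposition \ref{p:lower} for the complete graph.
\end{Proof}

\begin{rem}
Gaussian elimination of a full matrix in the natural order cannot be scheduled in $O(n)$ two-diagonal stages. For each $d$, the operations in which row $1+jd$ uses the finished row $1+(j-1)d$ must take place one after another. A stage has only one subdiagonal, so at least $\sum_{d=1}^{n-1}\lfloor(n-1)/d\rfloor\sim n\ln n$ stages are needed.
\end{rem}

\begin{rem}
The experiments in \cite{KK} also use parameters greater than $1$. Even with arbitrary real parameters, reaching $B_T=O$ takes $T\ge n/2$ two-diagonal stages for almost every $M(\A)$. To see this, move the diagonal factors to the left and write $M(\A)^{-1}=D'(I+Q_T')\cdots(I+Q_1')$, where $D'$ is diagonal and each $Q_t'$ is supported on two off-diagonals. For each of the finitely many choices of offsets, such a product depends polynomially on at most $n+2(n-1)T$ numbers. If $T<n/2$, this is less than $n^2$, so the products form a null set. This set is invariant under row scaling, and the claim follows from Fubini's theorem.
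\end{rem}

\subsection{\textbf{Banded majorization matrices}}
\begin{prop}\label{p:band}
Let $1\le w\le n-1$ and $p=\lfloor\log_2(1+n/w)\rfloor$, and suppose that $b_{ij}=0$ for $|i-j|>w$. Then $\tau(\A)\le10wp$. If also $b_{ij}>0$ whenever $0<|i-j|\le w$, then $\tau(\A)\ge wp-1$.
\end{prop}
\begin{Proof}
\emph{Upper bound.} Divide the indices into consecutive blocks $X_1,\dots,X_q$ of length $w$, the last possibly shorter. Blocks with any other subscript are empty. Put $\Lambda=\lfloor\log_2q\rfloor\le p$. At level $\ell=0,\dots,\Lambda$, call $X_\nu$ \emph{active} if $2^\ell$ divides $\nu$, and a \emph{pivot} if $\nu/2^\ell$ is an odd integer. We maintain the property that, at the start of level $\ell$, the rows of an active block $X_\nu$ are supported in $X_{\nu-2^\ell}\cup X_\nu\cup X_{\nu+2^\ell}$. It holds for $\ell=0$.

At level $\ell$, first clear all pivots by Lemma \ref{l:clear}. Their rows then have no support in any pivot of this level. If $\ell<\Lambda$, let each row of an active nonpivot $X_\nu$ use every row of $X_{\nu\pm2^\ell}$. This takes one stage with $s=k=d$ for each $d\le n-1$ with $|d-2^\ell w|<w$, hence fewer than $2w$ stages. The pivot rows do not change during these stages, so an eliminated entry does not reappear. By \eqref{eq:support}, the property holds at level $\ell+1$.

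At level $\Lambda$ there is only one nonempty active block, so clearing it empties the supports of its rows. Now, for $\ell=\Lambda-1,\dots,0$, let each row of a pivot $X_\nu$ of level $\ell$ use the rows of $X_{\nu\pm2^\ell}$. These are pivots of higher levels, whose supports are already empty. This takes fewer than $2w$ stages per level and ends with $B_T=O$. In total, $T\le3w(\Lambda+1)+4w\Lambda\le10wp$, since $p\ge1$.

\emph{Lower bound.} Let $G(h)$ be the graph on $\{1,\dots,h\}$ that joins indices at distance at most $w$. By Proposition \ref{p:lower}, it suffices to prove that $\crk(G(h))\ge wp-1$ whenever $h\ge w(2^p-1)$. We use induction on $p$. For $p=1$, the graph contains a complete graph on $w$ vertices.

Let $p\ge2$. Delete optimal vertices one at a time, as long as the remaining graph is connected and has at least two vertices. If $S$ is the deleted set, then $\crk(G(h))=|S|+\crk(G(h)-S)$. If one vertex remains, then $\crk(G(h))=h-1\ge wp-1$. Otherwise $G(h)-S$ is disconnected, so $S$ contains a set $S_0$ of $w$ consecutive indices. By Lemma \ref{l:cr},
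\[
\crk(G(h)-S_0)\le\crk(G(h)-S)+|S|-w=\crk(G(h))-w.
\]
On one side of $S_0$ there are at least $(h-w)/2\ge w(2^{p-1}-1)$ consecutive indices. The induction hypothesis gives $\crk(G(h)-S_0)\ge w(p-1)-1$, as required.
\end{Proof}

\subsection{\textbf{Sparse majorization matrices after renumbering}}
In this subsection, $B$ has a symmetric nonzero pattern, and its graph $G$ is connected with maximum degree $\Delta$. A \emph{renumbering} applies one permutation to both the equations and the unknowns. It changes neither $\rho_*$ nor $\crk(G)$.

The \emph{cutwidth} of a graph is the least $c$ for which its vertices can be placed on a line with at most $c$ edges passing over each gap. For real $h\ge1$, let $f(h)$ be one plus the largest cutwidth of a subgraph of $G$ with at most $h$ vertices.

Nested dissection treats many separators at the same time. For these to share their offsets, all pieces of one level must be translates of each other in the numbering. We arrange this with an elementary form of necklace splitting.

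\begin{lem}\label{l:neck}
Let $r,a\ge1$ and $c\ge0$ be integers. Consider a sequence of $ra$ items, at most $rc$ of which are marked. It can be cut in at most $2(r-1)$ places so that the pieces can be grouped into $r$ parts, each with $a$ items of which at most $c$ are marked.
\end{lem}
\begin{Proof}
If each of the $r$ consecutive blocks of length $a$ has at most $c$ marked items, take these blocks. Otherwise one block has more than $c$ and another has fewer than $c$. Sliding a window of length $a$ from one to the other changes its count by at most one per step, so some window has exactly $c$ marked items. Remove it with at most two cuts, close the gap, and use induction on $r$.
\end{Proof}

\begin{prop}\label{p:sparse}
There is a renumbering, depending only on $G$, after which
\[
\tau(\A)\le C\Delta^3\Phi,\qquad \Phi=\sum_{\ell=0}^{\lfloor\log_2n\rfloor}f(n/2^\ell),
\]
where $C$ is an absolute constant.
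\end{prop}
\begin{Proof}
\emph{Step 1: sizes.} Put $r=2\Delta$, $n_0=n$ and $u_{-1}=0$, and define
\[
u_\ell=\lceil u_{\ell-1}/2\rceil+2rf(n_\ell),\qquad n_{\ell+1}=\lfloor n_\ell/r\rfloor-u_\ell.
\]
Stop at the first $\ell=\Lambda$ with $n_{\ell+1}\le0$. Put $h_\ell=n_\ell-rn_{\ell+1}$ for $\ell<\Lambda$, and $h_\Lambda=n_\Lambda$. For $0\le\ell\le\Lambda$ we have $1\le n_\ell\le n/2^\ell$ and $h_\ell<r(u_\ell+1)\le2ru_\ell$. Summing the recurrence for $u_\ell$ and using $f\ge1$ gives $\sum u_\ell\le(4r+1)\Phi$. Hence
\begin{equation}\label{eq:bags}
\sum_{\ell=0}^\Lambda h_\ell\le2r(4r+1)\Phi.
\end{equation}

\emph{Step 2: the decomposition.} We construct a complete $r$-ary tree of vertex sets, with the whole vertex set as its root. A set $V$ of level $\ell$ will have $n_\ell$ vertices. Call a vertex of $V$ marked if it has a neighbour outside $V$. There will be at most $\Delta u_{\ell-1}\le r\lceil u_{\ell-1}/2\rceil$ marked vertices. Both properties hold for the root.

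Let $\ell<\Lambda$. Place $V$ on a line with fewer than $f(n_\ell)$ edges of $G[V]$ over each gap. Cut off the last $n_\ell-r\lfloor n_\ell/r\rfloor$ vertices. By Lemma \ref{l:neck}, divide the others into $r$ equal parts with at most $\lceil u_{\ell-1}/2\rceil$ marked vertices each. Fewer than $2r$ cuts are made in all. So at most $2rf(n_\ell)$ vertices of a part have a neighbour in $V$ outside that part.

From each part remove exactly $u_\ell$ vertices, including these vertices and the marked ones. The $r$ remainders are the children of $V$. Each has $n_{\ell+1}$ vertices, and all its outside neighbours are among the $u_\ell$ vertices removed from its part. It therefore has at most $\Delta u_\ell$ marked vertices, and the construction can continue.

The \emph{bag} of $V$ consists of its $h_\ell$ vertices that lie in no child. The bags partition the vertices of $G$. All outside neighbours of a child lie in the bag of its parent. Thus every edge lies within a bag or joins the bags of a parent and a child.

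\emph{Step 3: the numbering.} Number each $V$ recursively, with its bag first and its children after it in order. Every bag is then an interval. If $V$ has level $\ell<\Lambda$, an index in the bag of its $j$th child exceeds an index in its own bag by a number in
\[
(j-1)n_{\ell+1}+\{1,\dots,h_\ell+h_{\ell+1}-1\}.
\]
This set does not depend on $V$. So at most $r(h_\ell+h_{\ell+1})$ offsets cover all pairs of indices in a bag of level $\ell$ and the bag of one of its children.

\emph{Step 4: the stages.} Process the levels $\ell=\Lambda,\dots,0$. When level $\ell$ is reached, the rows of each of its bags are supported in that bag and its parent bag, and rows of levels less than $\ell$ are unchanged. Clear all bags of level $\ell$ by Lemma \ref{l:clear}, in fewer than $3h_\ell$ stages. Their rows are then supported in their parent bags only.

If $\ell\ge1$, let every row of a bag of level $\ell-1$ use all rows of its child bags, with one superdiagonal per stage and all $\beta_i=0$. This takes at most $r(h_{\ell-1}+h_\ell)$ stages. By \eqref{eq:support}, it removes the child bags from the support of the row and adds only indices of the row's own bag. Hence the required property holds at level $\ell-1$.

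After the root bag is cleared, its rows have empty support. For $\ell=1,\dots,\Lambda$, let every row of a bag of level $\ell$ use all rows of its parent bag, with one subdiagonal per stage. This empties its support, so finally $B_T=O$. The number of stages is at most $(3+4r)\sum h_\ell$, and \eqref{eq:bags} completes the proof.
\end{Proof}

\begin{prop}\label{p:cor}
After the renumbering of Proposition \ref{p:sparse}, the following statements hold. The lower bounds hold for every numbering.
\begin{enumerate}
\item $\crk(G)\le\tau(\A)=O(\Delta^4\crk(G)\log n)$.
\item Fix $c>0$ and $\gamma,\lambda\in(0,1)$. Suppose that in every subgraph with $h$ vertices, one can delete at most $ch^\gamma$ vertices and leave components with at most $\lambda h$ vertices. Then $\tau(\A)=O(\Delta^4n^\gamma)$, with a constant depending on $c,\gamma,\lambda$. In particular, $\tau(\A)=O(\Delta^4\sqrt n)$ if $G$ is planar.
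\item Fix $g\ge2$. If $G$ is the nearest-neighbour grid on $\{1,\dots,N\}^g$, so that $n=N^g$, then $N^{g-1}/(2g)\le\tau(\A)=O(N^{g-1})$.
\end{enumerate}
\end{prop}
\begin{Proof}
Place a vertex set $S$ first on the line, followed by the components that remain after its deletion, one after another. This shows that the cutwidth of any subgraph of $G$ is at most $\Delta|S|$ plus the largest cutwidth of such a component.

1. Taking $S$ to be an optimal vertex and using induction gives $f(h)\le1+\Delta\crk(G)$. Now apply Propositions \ref{p:lower} and \ref{p:sparse}.

2. Taking $S$ to be a separator gives $f(h)\le1+\Delta ch^\gamma/(1-\lambda^\gamma)$. Hence $\Phi=O(\Delta n^\gamma)$. By the theorem of Lipton and Tarjan \cite{LT}, planar graphs satisfy the hypothesis with $c=2\sqrt2$, $\gamma=1/2$ and $\lambda=2/3$.

3. For a subgraph with $h$ vertices, put $a=\lfloor(h/2)^{1/g}\rfloor+1$. In each coordinate, delete the vertices in a least frequent residue class modulo $a$. At most $gh/a\le2gh^{1-1/g}$ vertices are deleted, and each remaining component has at most $(a-1)^g\le h/2$ vertices. Part 2 gives the upper bound.

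For the lower bound, start from $G$ and repeatedly delete an optimal vertex of the component with more than $n/2$ vertices, while there is one. The cycle rank of that component falls each time, so the deleted set $S$ has at most $\crk(G)$ vertices. At most $n^2/2$ ordered pairs of vertices lie in a common component of $G-S$. Join each ordered pair by the grid path that corrects the coordinates in the order $1,\dots,g$. At least $n^2/2$ of these paths meet $S$. A path that visits a given vertex while correcting coordinate $i$ has the last $g-i$ coordinates of its start and the first $i-1$ coordinates of its end prescribed. So each vertex lies on at most $gN^{g+1}$ paths. Therefore $\crk(G)\ge|S|\ge N^{g-1}/(2g)$, and Proposition \ref{p:lower} applies.
\end{Proof}

\section{Numerical Examples}
The values in this section are derived exactly. No floating-point experiments are reported.

\textbf{Example 1.} Let $n=4$, $\N=\mathcal O$ and $b_{ij}=1/4$ for $i\ne j$. Lemma \ref{l:clear} gives five stages, with offsets $1,1,2,3,1$. The first three produce
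\[
B_1=\frac13\begin{pmatrix}0&0&1&1\\0&0&1&1\\1&1&0&0\\1&1&0&0\end{pmatrix},\quad
B_2=\frac1{24}\begin{pmatrix}0&0&8&8\\3&0&0&9\\9&0&0&3\\8&8&0&0\end{pmatrix},\quad
B_3=\frac17\begin{pmatrix}0&0&0&3\\2&0&0&0\\0&0&0&2\\3&0&0&0\end{pmatrix}.
\]
The fourth stage annihilates rows $1$ and $4$, and the fifth annihilates rows $2$ and $3$. For $T=0,\dots,5$, the Jacobi spectral radii are $3/4$, $2/3$, $(1+\sqrt7)/6$, $3/7$, $0$ and $0$.

\textbf{Example 2.} Let $G$ be any strongly connected digraph on $n$ vertices, and let $W$ be the transition matrix of the simple random walk on $G$. For $0<\varepsilon\le1/n$, put
\[
\A=(I-(1-\varepsilon)W)\I-\N,
\]
where $\N\ge\mathcal O$, $M(\N)=O$ and $\N\one^{m-1}\le\varepsilon^2\one$. Then $\A\one^{m-1}>\zero$, so $\A$ is a strong $\M$-tensor. Since $M(\A)^{-1}\one=\one/\varepsilon$, we have $\rho_*\le\varepsilon$. On the other hand, Proposition \ref{p:lower} with $\eta=1/n$ gives
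\[
\rho(\HH_T)\ge1-n(2n)^{2^{T+1}}\varepsilon\qquad\text{for }T<\crk(G).
\]
If $G$ is undirected and $\N=\mathcal O$, Remark \ref{r:exact} shows that the best spectral radius over unrestricted stages drops from $1-o(1)$ to $0$ exactly at $T=\crk(G)$, as $\varepsilon\to0$ with $G$ fixed.

\textbf{Example 3.} Let $\N=\mathcal O$ and $b_{ij}=0.99/(n-1)$ for $i\ne j$. The condition number of $M(\A)$ in the infinity norm is $199$ for every $n$. If $T\le(n-1)/4$, then $\theta\ge1/2$ in Proposition \ref{p:flat}. So every choice of $T$ two-diagonal stages and every admissible splitting has
\[
\rho(\HH_T)\ge1-0.02\exp(2)>0.85.
\]
The at most $3n-3$ stages of Proposition \ref{p:dense} give spectral radius $0$. Thus a linear number of stages is needed even for a moderate spectral radius on a well-conditioned problem.

\textbf{Example 4.} Let $G$ be a star with $n\ge3$ vertices, so that $\crk(G)=1$. A two-diagonal stage removes at most two indices from any support. After $t$ stages, the support of the central row therefore has at least $n-1-2t$ indices. A leaf row is unchanged until it first receives a positive multiple of the central row, and from then on it satisfies the same bound. Hence $B_T$ has no zero row when $2T<n-1$, and $\tau(\A)\ge(n-1)/2$ for every numbering. The dependence on the degree in part 1 of Proposition \ref{p:cor} cannot be removed.

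\section{Concluding remarks}
With row-dependent parameters in $[0,1]$, at most $3n-3$ repetitions of the flexible preconditioner of \cite{KK} reach the FULLM spectral radius for every strong $\M$-tensor. No sequence of stages followed by an admissible splitting goes below it. For an irreducible majorization matrix, the number of stages needed is at least the cycle rank. This determines the order of the stage number for full and fully banded patterns and, after renumbering, for cubic grids of fixed dimension. In these cases, enlarging the preconditioner to any $I+Q$ with $O\le Q\le B$ saves at most a constant factor in the number of stages.

These results count stages. The product of the constructed preconditioners is $M(\A)^{-1}$, and no saving in arithmetic over a direct factorization is claimed. We have not determined the best constant between $1$ and $3$ for full matrices, or whether the factor $\log n$ is necessary for graphs of bounded degree.

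\begin{thebibliography}{99}
\bibitem{ACY} I. Arenas, P. Castillo, X. Yong, An extension of the $I+S_{\max}$ preconditioner for the Gauss--Seidel method, Rev. Integr. 31 (2013) 1--14.
\bibitem{Bar} E.H. Bareiss, Numerical solution of linear equations with Toeplitz and vector Toeplitz matrices, Numer. Math. 13 (1969) 404--424.
\bibitem{BNJ} F.P.A. Beik, M. Najafi-Kalyani, K. Jbilou, Preconditioned iterative methods for multi-linear systems based on the majorization matrix, Linear Multilinear Algebra 70 (2022) 5827--5846.
\bibitem{BCLR} S.N. Bhatt, F.R.K. Chung, F.T. Leighton, A.L. Rosenberg, Universal graphs for bounded-degree trees and planar graphs, SIAM J. Discrete Math. 2 (1989) 145--155.
\bibitem{CAC} J. Cajigas, I. Arenas, P. Castillo, An acceleration technique for the Gauss--Seidel method applied to symmetric linear systems, Rev. Integr. 32 (2014) 91--100.
\bibitem{DI} J.-M. Delosme, I.C.F. Ipsen, Parallel solution of symmetric positive definite systems with hyperbolic rotations, Linear Algebra Appl. 77 (1986) 75--111.
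\bibitem{DQW} W. Ding, L. Qi, Y. Wei, $\M$-tensors and nonsingular $\M$-tensors, Linear Algebra Appl. 439 (2013) 3264--3278.
\bibitem{DW} W. Ding, Y. Wei, Solving multi-linear systems with $\M$-tensors, J. Sci. Comput. 68 (2016) 689--715.
\bibitem{Egg} L.C. Eggan, Transition graphs and the star-height of regular events, Michigan Math. J. 10 (1963) 385--397.
\bibitem{Geo} A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345--363.
\bibitem{Gru} H. Gruber, Digraph complexity measures and applications in formal language theory, Discrete Math. Theor. Comput. Sci. 14 (2012) 189--204.
\bibitem{GJS} A.D. Gunawardena, S.K. Jain, L. Snyder, Modified iterative methods for consistent linear systems, Linear Algebra Appl. 154--156 (1991) 123--143.
\bibitem{Guo} C.-H. Guo, Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector, arXiv:2210.15171 (2022).
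\bibitem{Hel} D. Heller, Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems, SIAM J. Numer. Anal. 13 (1976) 484--496.
\bibitem{KK} E. Khosravi Dehdezi, S. Karimi, Fast and flexible preconditioners for solving multilinear systems, arXiv:2110.03015 (2021).
\bibitem{KNU} T. Kohno, H. Niki, M. Usui, Multistage preconditioned iterative methods (in Japanese), RIMS K\^oky\^uroku 944 (1996) 147--155.
\bibitem{LiLV} W. Li, D. Liu, S.-W. Vong, Comparison results for splitting iterations for solving multi-linear systems, Appl. Numer. Math. 134 (2018) 105--121.
\bibitem{LT} R.J. Lipton, R.E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979) 177--189.
\bibitem{LLV} D. Liu, W. Li, S.-W. Vong, The tensor splitting with application to solve multi-linear systems, J. Comput. Appl. Math. 330 (2018) 75--94.
\bibitem{Liu} J.W.H. Liu, The role of elimination trees in sparse factorization, SIAM J. Matrix Anal. Appl. 11 (1990) 134--172.
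\bibitem{McN} R. McNaughton, The loop complexity of regular events, Inform. Sci. 1 (1969) 305--328.
\bibitem{YY} Y. Yang, Q. Yang, Further results for Perron--Frobenius theorem for nonnegative tensors, SIAM J. Matrix Anal. Appl. 31 (2010) 2517--2530.
\end{thebibliography}
\end{document}
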